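# The Price of Two Nuisances in Stateful Offline Policy Evaluation and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stateful model of Kallus and Zhou, the system state influences logged actions but not individual responses. They use this to learn an $\epsilon$-optimal policy from $\widetilde O(T^3/\epsilon^2)$ trajectories of length $T$ with two nuisances: an outcome model and a propensity score that averages out the state. We determine how far this can be improved when the nuisances are black-box estimates. With an exact propensity score and outcome error $\delta_\mu$, the optimal number of trajectories is $\widetilde\Theta((T^2+T^3\delta_\mu)/\epsilon^2)$. The cubic term is necessary even with binary responses and two candidate rules, because a logging policy that reacts only to inventory can imitate a random effect shared by a whole trajectory. A third nuisance, an estimate of the state-dependent logging policy, reduces this term. We give the minimax rates for evaluation and learning in terms of all three nuisance errors. In general, no method that omits one of the three attains them.

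## 1 Introduction

Many operational logs record a stream of unrelated customers served from one inventory. A customer's response depends on the customer and the offer. It does not depend on the remaining stock, although the seller's offer does. Kallus and Zhou [11] call such problems *stateful*. Since the state is not a confounder, they pool all $NT$ arrivals in $N$ trajectories into one doubly robust estimate, using an outcome model $\mu$ and a *marginal* propensity score $e$ that ignores the state. Backward recursion then has regret of order $T^{3/2}/\sqrt N$, plus an asymptotic remainder that absorbs the nuisance errors.

Ignoring the state is valid for identification, but it can be statistically expensive. Suppose a seller who is ahead of schedule targets different customers than one who is behind. The marginal propensity averages these behaviors using their population frequencies. Trajectories that get ahead may stay ahead, so the frequencies in the log fluctuate at scale $N^{-1/2}$, however long the trajectories are. Every state is observed, and one might expect to correct for this. We show that no estimator can do so in general without further information.

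We quantify the cost and the information that removes it. Let $\delta_\mu$, $\delta_e$ and $\delta_b\ge\delta_e$ be the root-mean-square errors of given estimates of $\mu$, of $e$, and of the state-dependent logging policy $b$. The minimax error for a transition probability is of order

$$
\frac1{\sqrt{NT}}+\delta_e\delta_\mu+\frac{\delta_b\delta_\mu}{\sqrt N}. \tag{1}
$$

For a fixed number of responses, the minimax regret is, up to a logarithmic factor, $T\min\{1,\Phi\}$, where

$$
\Phi=\sqrt{\frac{1+T\delta_b\min\{\delta_b,\delta_\mu\}}{N}}+\delta_e\min\{T\delta_\mu,\sqrt T\}. \tag{2}
$$

Having only the two nuisances of [11] is the case $\delta_b=1$. The upper bounds need a new estimator, which uses the logging model to correct the outcome model and then weights by the marginal propensity.

## 2 Problem setup: stateful learning with black-box nuisances

States $\mathcal S$, contexts $\mathcal X$ and responses $\mathcal Y$ are finite, and actions are binary. No bound depends on $|\mathcal X|$. We observe $N$ independent trajectories $(S_t,X_t,A_t,Y_t)_{t=1}^T$ from a fixed initial state.

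**Assumption 1** (Stateful structure). Given the past,

$$
X_t\sim f,\qquad A_t\sim b_t(\cdot\mid S_t,X_t),\qquad Y_t\sim\mu(\cdot\mid A_t,X_t),\qquad S_{t+1}=s'(S_t,Y_t).
$$

The map $s'$ and the reward $R(S_t,A_t,S_{t+1})\in[0,1]$ are known. The *instance* $(f,b,\mu)$ is unknown.

The marginal propensity is $e_t(a\mid x)=\mathbb E\,b_t(a\mid S_t,x)$. The learner receives fixed conditional distributions $\hat\mu,\hat e,\hat b$, for example fitted on independent data. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$, and $\|\cdot\|_1$ for the $L^1(f)$ norm.

**Assumption 2** (Marginal overlap). $e_t,\hat e_t\ge1/\nu$ for a known $\nu\ge4$.

This allows the logged action to be a deterministic function of state and context. Constants $C,c>0$ depend only on $\nu$.

**Assumption 3** (Nuisance errors). For known $\delta_\mu\in[0,1]$ and $0\le\delta_e\le\delta_b\le1$,

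$$
\begin{aligned}
&\max_{a,y}\|(\hat\mu-\mu)(y\mid a,\cdot)\|\le\delta_\mu,\qquad
\frac1T\sum_t\|(\hat e_t-e_t)(1\mid\cdot)\|^2\le\delta_e^2,\\
&\frac1T\sum_t\mathbb E\|(\hat b_t-b_t)(1\mid S_t,\cdot)\|^2\le\delta_b^2 .
\end{aligned}
$$

An instance satisfying Assumptions 1–3 is *admissible*.

**Marginal MDP.** Let $\Pi$ be a finite class of rules $\pi(a\mid x)$. Applying $\pi$ to one arrival produces the outcome $o=(a,y)$ with probability

$$
P(o\mid\pi)=\mathbb E[\pi(a\mid X)\mu(y\mid a,X)].
$$

These probabilities define the marginal MDP of [11], whose actions are rules. A *policy* selects a rule in each period, possibly at random, as a function of past outcomes. Its *value* is its expected total reward, and its *regret* is its shortfall from the best value.

**Example 1** (Single-item inventory). The response $Y_t\in\{0,1\}$ indicates a sale, $S_1=T$, and $s'(s,y)=(s-y)_+$. The class is $\Pi=\{\pi^0,\pi^1\}$, where $\pi^a$ always takes action $a$. In the *quota version*, the state also records the period, and the reward in period $t$ is $\mathbb I[Y_1+\dots+Y_t\ge\bar y_t]$ for known quotas $\bar y_t$.

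All our lower bounds use Example 1, with $1/4\le b_t\le3/4$ at every state and context.

## 3 Related work

**Exogenous structure.** Besides [11], Wan et al. [18] and Pla et al. [16] study MDPs with exogenous randomness and obtain minimax rates. The bounds of [18] for observed exogenous inputs already have the horizon dependence of our sampling term $T/\sqrt N$, and we claim no novelty for that term. Our subject is the cost of imperfectly known logging and response models.

**Structure-agnostic estimation.** Assumption 3 follows the framework of Balakrishnan, Kennedy and Wasserman [2]. For $n$ independent observations, Jin and Syrgkanis [9] prove that the doubly robust rate $n^{-1/2}+\delta_e\delta_\mu$ is optimal. This accounts for the first two terms of (1). To our knowledge, the third term, the estimator attaining it, and the dependence of (2) on the nuisance errors are new.

**Multiple loggers.** Weighting by an average of logging policies is the balanced estimator of [1]. Kallus, Saito and Uehara [10] show that logger identities do not improve the efficiency bound when logger proportions are fixed. They also show that stratified and independent sampling give different variances under a misspecified outcome model. Here the states play the role of loggers, and their proportions are random and persistent. We prove that the resulting loss applies to every estimator.

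**Techniques.** Our correction step enforces multiaccuracy [7], which has been connected to propensity weighting in [12, 13]. It plays exponential weights [4] against a pointwise response, in the manner of [5, 6]. We combine scales by Lepski's method [15]. The lower bound hides customer types as in Robins and Ritov [17], and uses the urn representation of exchangeable sequences [8].

## 4 Evaluation and learning with three nuisances

**Estimating a transition.** Long horizons magnify errors in small probabilities, so we estimate at a given level $q\in[1/T,1]$, intended as an upper bound on $P(o\mid\pi)$. Fix $\pi$ and $o=(a,y)$, and drop $a$ from the propensities. Put

$$
m(x)=\pi(a\mid x)\mu(y\mid a,x),\qquad \hat m(x)=\pi(a\mid x)\hat\mu(y\mid a,x).
$$

For each arrival, put $I=\mathbb I[A=a]$ and $W=\pi(a\mid X)\mathbb I[Y=y]$. The tuning parameters are

$$
D=D_q=\min\{\delta_\mu,\sqrt q\},\qquad \rho=\sqrt{q/T}+\delta_bD,\qquad \kappa=\frac{D^2}{\rho},\qquad \eta=\frac1{10\nu\sqrt{qT}}.
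$$

The test functions are $\mathcal G=\{\pm\hat b_t(s,\cdot)/(\nu\hat e_t):t\le T,\ s\in\mathcal S\}$. They take values in $[-1,1]$.

Form $\lfloor N/(2k)\rfloor$ groups of $k=\lceil8\nu\log 2T\rceil$ trajectories, leaving $N'\ge N/2$ trajectories for evaluation. A *round* consists of the $k$ arrivals of one group in one period. Number the rounds $j=1,\dots,J$, group by group and in time order within each group.

**Algorithm 1** (Audited doubly robust estimation)

1. *Shrink.* Set $m_0=(\hat m-D^2/q)_+$. If $D=0$ or $\delta_bD\ge q$, set $\tilde m=m_0$ and go to step 3.

2. *Audit.* In round $j$, let $g_j$ be the average of $g\in\mathcal G$ with weights proportional to $\exp(\eta\sum_{j'<j}u_{j'}(g))$. With $t$ the period of the round and $i$ indexing its arrivals, set
$$
m_j=\operatorname{clip}_{[0,1]}(m_0+\kappa g_j),\qquad
\check b_j(x)=\max\Big\{\frac1k\sum_i\hat b_t(S_i,x),\frac1{2\nu}\Big\},
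$$
$$
\Gamma_i=m_0(X_i)+\frac{I_i\,(W_i-m_0(X_i))}{\check b_j(X_i)},\qquad
u_j(g)=\frac1k\sum_i g(X_i)\,(\Gamma_i-m_j(X_i)).
$$
After the last round, set $\tilde m=J^{-1}\sum_{j=1}^Jm_j$.

3. *Evaluate.* Average $\tilde m(X)+I\,(W-\tilde m(X))/\hat e_t(X)$ over the $N'T$ remaining arrivals. Clip the result to $[0,q]$ and return it as $\hat P_q(o\mid\pi)$.

For a confidence parameter $\ell\ge1$, our upper bounds require

$$
N\ge C\log(2T)\,\big(\ell+\log(2T|\mathcal S|)\big). \tag{3}
$$

**Proposition 1** (Effect of the audit). Assume (3). There is an event $\Omega$ of probability at least $19/20$, the same for all $(\pi,o,q)$, with the following property. If $P(o\mid\pi)\le q$ and step 2 is run, then on $\Omega$, outside an event of probability at most $e^{-\ell}$,

$$
\|m-\tilde m\|\le CD,\qquad \max_{g\in\mathcal G}|\langle g,m-\tilde m\rangle|\le C\rho. \tag{4}
$$

The audit inherits a bias $\delta_bD$ from the logging model. In step 3, this bias enters only through fluctuations of the state frequencies, which multiply it by $N^{-1/2}$.

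**Policy learning.** Define

$$
\mathcal E(q)=\sqrt{\frac q{NT}}+\min\{q,\delta_eD_q\}+\frac{\min\{q,\delta_bD_q\}}{\sqrt N}.
$$

Let $\mathcal Q$ be the set of powers of two in $[1/T,1]$, and take $\ell=\log(200|\Pi||\mathcal Y|\log_2 2T)$. For each $\pi$, choose a probability vector $\hat P(\cdot\mid\pi)$ such that

$$
|\hat P_q(o\mid\pi)-\hat P(o\mid\pi)|\le C\sqrt\ell\,\mathcal E(q)\quad\text{for all }o\text{ and all }q\in\mathcal Q\text{ with }q\ge\hat P(o\mid\pi). \tag{5}
$$

Here $C$ is the constant in (10) below. If no such vector exists, choose one arbitrarily. Then solve the marginal MDP with probabilities $\hat P$ by backward recursion.

## 5 Analysis

**Minimax rates.** The lower bounds below hold for all $N,T\ge1$ and all error levels allowed by Assumption 3. They hold for a suitable context space and suitable given nuisance estimates, both revealed to the learner.

**Theorem 1** (Evaluation). Let $q\in[1/T,1]$.

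(a) Assume (3) with $\ell=5$. On every admissible instance with $P(o\mid\pi)\le q$, Algorithm 1 has error at most $C\mathcal E(q)$ with probability at least $9/10$.

(b) In Example 1, every estimator of $P((1,1)\mid\pi^1)$ has error at least $c\,\mathcal E(q)$, with probability at least $1/3$, on some admissible instance with $P((1,1)\mid\pi^1)\le q$.

Taking $q=1$ gives (1).

**Theorem 2** (Learning). Let $\Phi$ be as in (2), and let $\ell=\log(200|\Pi||\mathcal Y|\log_2 2T)$.

(a) Assume (3). On every admissible instance, the policy of Section 4 has regret at most $T\min\{1,C|\mathcal Y|\sqrt\ell\,\Phi\}$ with probability at least $9/10$.

(b) In the quota version of Example 1, with suitable quotas, every learner has regret at least $cT\min\{1,\Phi\}$, with probability at least $1/3$, on some admissible instance.

Solving for $N$ gives the following.

**Corollary 3** (Sample complexity). Fix $\nu$ and $|\mathcal Y|\ge2$, and let $\epsilon\le cT$. Up to constants and logarithmic factors in $T,|\mathcal S|,|\Pi|$, regret $\epsilon$ is attainable in the worst case exactly when

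$$
N\gtrsim\frac{T^2+T^3\delta_b\min\{\delta_b,\delta_\mu\}}{\epsilon^2}
\qquad\text{and}\qquad
\delta_e\min\{T\delta_\mu,\sqrt T\}\lesssim\frac\epsilon T .
$$

This locates the guarantee of [11] as follows.

- With two nuisances and a constant outcome error, $T^3/\epsilon^2$ trajectories are necessary even if $e$ is known exactly. If $b$ is also known, $\widetilde O(T^2/\epsilon^2)$ suffice.
- The rate $T^{3/2}/\sqrt N$ is also optimal at the boundary of the nuisance condition in [11]. If all three errors equal $(NT)^{-1/4}$ and $N\ge T$, then $\Phi\asymp\sqrt{T/N}$.
- The outcome model does not reduce the worst-case cost of propensity error until $\delta_\mu$ falls below $T^{-1/2}$.

**Example 2** (All three nuisances are needed). Take Example 1 with $N=T$ large, $\delta_e=0$ and $\delta_b=\delta_\mu=T^{-1/4}$. Algorithm 1 with $q=1$ has the parametric error $O(1/T)$. Any estimator that ignores $\hat b$, or ignores $\hat\mu$, has worst-case error $\Omega(T^{-3/4})$. Any estimator that ignores $\hat e$ has worst-case error $\Omega(T^{-1/2})$.

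To see this, apply Theorem 1(b) with $\delta_b=1$, $\delta_\mu=1$ or $\delta_e=\delta_b$, respectively. Then replace the ignored input by the truth, which leaves the estimator's output unchanged.

**Structural analysis: how inventory imitates a random effect.** Both lower bounds come from one construction.

**Proposition 2** (Indistinguishable logs). Let $q\in[1/T,1]$, $p_0=q/4$ and $0<\varepsilon\le\mathcal E(q)/7680$. In Example 1 there are two distributions over admissible instances, indexed by $\pm$ and sharing the same nuisance estimates, such that:

- $\pi^0$ sells with probability $p_0$, and $\pi^1$ sells with probability $p_0\pm\varepsilon$;
- the two resulting laws of the log are within total variation distance $1/3$.

For the third term of $\mathcal E(q)$, imagine that each trajectory draws its own sales rate $\Theta$. Estimating $\mathbb E\Theta$ then has error of order $N^{-1/2}$ for every $T$. Assumption 1 forbids such a latent rate. However, the posterior mean of $\Theta$ depends only on the period and the inventory. A logger can produce exactly that sales rate by directing its offers toward or away from responsive customers. Posterior means average to the prior mean, so this targeting cancels in the marginal propensity, which stays exactly $1/2$.

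## 6 Conclusion

A state that is not a confounder can still limit the benefit of pooling over time. The required number of trajectories is multiplied by $1+T\delta_b\min\{\delta_b,\delta_\mu\}$, a minimax counterpart of the design effect in cluster sampling [14]. The new term in (1) matters when $\delta_e\ll\delta_b/\sqrt N$, as when marginal offer rates are fixed by design or known from a much larger log.

We have not optimized the dependence on $\nu$, $|\mathcal Y|$ or $|\Pi|$, and the estimator uses known error bounds. The regret lower bound uses quota rewards. Particular rewards, such as revenue, may allow smaller regret.

## References

[1] A. Agarwal, S. Basu, T. Schnabel, T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. KDD, 2017.

[2] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

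[3] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

[5] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.

[6] N. Haghtalab, M. Jordan, E. Zhao. A unifying perspective on multi-calibration: game dynamics for multi-objective learning. NeurIPS, 2023.

[7] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[8] B. Hill, D. Lane, W. Sudderth. Exchangeable urn processes. *Ann. Probab.*, 1987.

[9] J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. COLT, 2025.

[10] N. Kallus, Y. Saito, M. Uehara. Optimal off-policy evaluation from multiple logging policies. arXiv:2010.11002.

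[11] N. Kallus, A. Zhou. Stateful offline contextual policy evaluation and learning. arXiv:2110.10081.

[12] C. Kern, M. Kim, A. Zhou. Multi-CATE: multi-accurate conditional average treatment effect estimation robust to unknown covariate shifts. arXiv:2405.18206.

[13] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

[14] L. Kish. *Survey Sampling*. Wiley, 1965.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[16] C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

[17] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[18] J. Wan, S. Sinclair, D. Shah, M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

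---

**Outline of appendix.** Appendix A analyzes the shrinkage and audit steps. Appendix B.1 proves the upper bounds, and Appendix B.2 proves the lower bounds.

## A Proofs for Section 4

### A.1 Preliminaries

We use a standard martingale inequality. Let $\mathbb E_j$ denote expectation given the past before step $j$, and let $Z_j$ be adapted with $|\lambda Z_j|\le1$ for a fixed $\lambda>0$. With probability at least $1-e^{-\ell}$,

$$
\sum_j(Z_j-\mathbb E_jZ_j)\le\lambda\sum_j\mathbb E_jZ_j^2+\ell/\lambda. \tag{6}
$$

Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so $\exp\sum_j(\lambda Z_j-\lambda\mathbb E_jZ_j-\lambda^2\mathbb E_jZ_j^2)$ is a supermartingale. Markov's inequality gives (6).

**Lemma 1** (Shrinkage). If $\|m\|_1\le q$, then $\|m-m_0\|\le2D$ and $\|m_0\|_1\le2q$.

*Proof.* The case $\delta_\mu=0$ is immediate. If $\delta_\mu\ge\sqrt q$, then $m_0=0$ and $\|m\|^2\le q=D^2$.

Otherwise $D=\delta_\mu>0$. Put $\tau=D^2/q$. Pointwise, $|m_0-m|\le|\hat m-m|+\min\{m,\tau\}$, and $\|\min\{m,\tau\}\|^2\le\tau q=D^2$. This gives the first claim. Also,

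$$
m_0\le m+(|\hat m-m|-\tau)_+\le m+\frac{(\hat m-m)^2}{4\tau},
$$

so $\|m_0\|_1\le5q/4$. ∎

**The event $\Omega$.** For round $j$ in period $t$, let

$$
\bar b_j=\frac1k\sum_ib_t(S_i,\cdot),\qquad \beta_j=\|\bar b_j/\check b_j-1\|.
$$

For each $x$, $\bar b_j(x)$ averages $k$ independent $[0,1]$ variables with mean $e_t(x)\ge1/\nu$. The Chernoff bound gives $\mathbb P(\bar b_j(x)<1/(2\nu))\le e^{-k/(8\nu)}\le1/T$. Pointwise,

$$
|\bar b_j/\check b_j-1|\le2\nu\Big|\frac1k\sum_i(b_t-\hat b_t)(S_i,\cdot)\Big|+\mathbb I\Big[\bar b_j<\frac1{2\nu}\Big].
$$

By Jensen's inequality, $J^{-1}\sum_j\mathbb E\beta_j\le2\nu\delta_b+T^{-1/2}$.

On the evaluation trajectories, define

$$
\zeta_t=\frac1{N'}\sum_i(b_t-\hat b_t)(S_t^i,\cdot)-\mathbb E(b_t-\hat b_t)(S_t,\cdot).
$$

Independence of the trajectories gives $T^{-1}\sum_t\mathbb E\|\zeta_t\|^2\le\delta_b^2/N'$.

Let $\Omega$ be the event that, for both actions,

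$$
\frac1J\sum_j\beta_j\le C(\delta_b+T^{-1/2}),\qquad \frac1T\sum_t\|\zeta_t\|\le\frac{C\delta_b}{\sqrt N}. \tag{7}
$$

For $C$ large enough, Markov's inequality gives $\mathbb P(\Omega)\ge19/20$. The event does not involve $(\pi,o,q)$.

### A.2 Proof of Proposition 1

The states in round $j$, and the functions $g_j,m_j,\bar b_j,\check b_j$, are determined by earlier rounds.

*Step 1: moments.* For any $g$ with $|g|\le1$ that is determined by earlier rounds,

$$
\mathbb E_ju_j(g)=\langle g,m-m_j\rangle+\langle g(\bar b_j/\check b_j-1),m-m_0\rangle. \tag{8}
$$

By Lemma 1, the last term is at most $2D\beta_j$ in absolute value. On $\Omega$, its average over $j$ is therefore at most $C\rho$, because $D\le\sqrt q$.

Let $v_j=k^{-1}\sum_i|\Gamma_i-m_j(X_i)|$. Then $|u_j(g)|\le v_j\le3\nu$. Since $\mathbb E_j[I(W-m_0(X))^2]\le\|m\|_1+\|m_0\|_1\le3q$,

$$
\mathbb E_jv_j^2\le2\|m_j-m_0\|^2+24\nu^2q.
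$$

*Step 2: exponential weights.* We use the usual potential argument [3]. By $e^x\le1+x+x^2$, the potential $\log\sum_g\exp(\eta\sum_{j'\le j}u_{j'}(g))$ grows by at most $\eta u_j(g_j)+\eta^2v_j^2$ in round $j$. Hence, for each $g\in\mathcal G$, the variables

$$
Z_j=u_j(g_j)-u_j(g)+\eta v_j^2
$$

satisfy $\sum_jZ_j\ge-\eta^{-1}\log|\mathcal G|$. Moreover, $|Z_j|\le3v_j\le1/\eta$.

Apply (6) with $\lambda=\eta$ and take a union bound over $\mathcal G$. Write $B=J^{-1}\sum_j\|m_j-m_0\|^2$. With probability at least $1-e^{-\ell}$, for all $g\in\mathcal G$,

$$
\begin{aligned}
\frac1J\sum_j\mathbb E_j[u_j(g)-u_j(g_j)]
&\le\frac{10\eta}J\sum_j\mathbb E_jv_j^2+\frac{2\log|\mathcal G|+\ell}{\eta J}\\
&\le20\eta B+C\sqrt{q/T}.
\end{aligned} \tag{9}
$$

The last step uses $J\ge T(2\log|\mathcal G|+\ell)$, which follows from (3).

*Step 3: the pointwise response.* Since $m(x)\in[0,1]$, clipping ensures $(m_0+\kappa g_j-m_j)(m-m_j)\le0$ at every $x$. Therefore

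$$
2\kappa\langle g_j,m-m_j\rangle\le\|m-m_0\|^2-\|m-m_j\|^2-\|m_j-m_0\|^2.
$$

Average this over $j$, use convexity of the squared norm, and combine with (8) and (9). For all $g\in\mathcal G$,

$$
\langle g,m-\tilde m\rangle+\frac{\|m-\tilde m\|^2}{2\kappa}\le\frac{2D^2}\kappa+\Big(20\eta-\frac1{2\kappa}\Big)B+C\rho.
$$

We have $\eta\kappa\le D^2/(10\nu q)\le1/40$ and $D^2/\kappa=\rho$, so the right side is at most $C\rho$. Because $\mathcal G=-\mathcal G$, maximizing over $g$ makes the first term on the left equal to $\max_g|\langle g,m-\tilde m\rangle|\ge0$. Both claims in (4) follow, using $\kappa\rho=D^2$. ∎

## B Proofs for Section 5

### B.1 Upper bounds

**Proof of Theorem 1(a).** We prove a statement for general $\ell$. If (3) holds and $p=P(o\mid\pi)\le q$, then

$$
\mathbb P\big(\Omega\cap\{|\hat P_q(o\mid\pi)-p|>C\sqrt\ell\,\mathcal E(q)\}\big)\le5e^{-\ell}. \tag{10}
$$

Taking $\ell=5$ gives the theorem.

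Condition on the audit trajectories, and suppose that (4) holds if the audit was run. Put $r=m-\tilde m$. Then $\|r\|\le CD$, by (4) or Lemma 1. Given the past, the score of an evaluation arrival in period $t$ and state $s$ has mean $p+\langle b_t(s,\cdot)/\hat e_t-1,r\rangle$. The error before clipping is thus

$$
M+\frac1T\sum_t\langle e_t/\hat e_t-1,r\rangle+\frac1{N'}\sum_i(U_i-\mathbb EU_i),
\qquad U_i=\frac1T\sum_t\langle b_t(S_t^i,\cdot)/\hat e_t,r\rangle,
$$

where $M$ is an average of $N'T$ martingale differences.

*First term.* The scores are bounded by $2\nu$. Their conditional second moments are at most $C(\|\tilde m\|^2+q)\le Cq$. Apply (6) to both signs with $\lambda=(2\nu)^{-1}\sqrt{\ell/(qN'T)}$, which is allowed because $qT\ge1$ and $N'\ge\ell$. This gives $|M|\le C\sqrt{\ell q/(NT)}$, except with probability $2e^{-\ell}$.

*Second term.* By Cauchy–Schwarz, it is at most $\nu\delta_e\|r\|\le C\delta_eD$ in absolute value.

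*Third term.* Suppose first that the audit was skipped. Then $D=0$ or $\delta_bD\ge q$, so Lemma 1 gives

$$
|U_i|\le\nu\|r\|_1\le3\nu\min\{q,\delta_bD\}.
$$

Hoeffding's inequality bounds the term by $C\min\{q,\delta_bD\}\sqrt{\ell/N}$, except with probability $2e^{-\ell}$.

Suppose instead that the audit was run, so $\delta_bD<q$. Define $\hat U_i$ as $U_i$ with $\hat b$ in place of $b$. The term equals

$$
\frac1{N'}\sum_i(\hat U_i-\mathbb E\hat U_i)+\frac1T\sum_t\langle\zeta_t/\hat e_t,r\rangle.
$$

By (4), $|\hat U_i|\le C\rho$. Hoeffding's inequality bounds the first part by $C\rho\sqrt{\ell/N}$, except with probability $2e^{-\ell}$. By (7), the second part is at most $C\delta_bD/\sqrt N$ on $\Omega$. Both are at most $C\sqrt\ell\,\mathcal E(q)$.

Finally, clipping to $[0,q]$ cannot increase the error and caps it at $q$. We may therefore replace $\delta_eD$ by $\min\{q,\delta_eD\}$, which proves (10). ∎

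**Lemma 2** (From transitions to values). Let $K=2|\mathcal Y|$. Suppose that, for every $(o,\pi)$,

$$
|\hat P-P|\le\omega\sqrt{\max\{P,\hat P,1/T\}/T}.
$$

Then the values of any policy under $P$ and $\hat P$ differ by at most $3K\omega T$.

*Proof.* The claim is trivial unless $\omega\le1/2$. Let $\Delta=\hat P-P$ and $P_\lambda=P+\lambda\Delta$, and let $G\in[0,T]$ be the total reward. For $0<\lambda<1$,

$$
\frac{d}{d\lambda}\mathbb E_\lambda G=\mathbb E_\lambda\Big[G\sum_t\psi_t\Big],\qquad \psi_t=\frac{\Delta(o_t\mid\pi_t)}{P_\lambda(o_t\mid\pi_t)}.
$$

Given the past and $\pi_t$, the score $\psi_t$ has mean zero. Call $(o,\pi)$ *frequent* if $\bar P=\max\{P,\hat P\}\ge1/T$, and *rare* otherwise. Split $\psi_t$ into its frequent and rare parts and center each conditionally. The centered parts still sum to $\psi_t$.

For frequent outcomes, $|\Delta|\le\bar P/2$, so $P_\lambda\ge\bar P/2$ and $\Delta^2/P_\lambda\le2\omega^2/T$. The centered frequent parts are martingale differences, so their sum has second moment at most $2K\omega^2$.

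For rare outcomes, $|\Delta|\le\omega/T$. The sum of the centered rare parts therefore has absolute mean at most $2K\omega$.

The derivative is thus at most $T(\sqrt{2K}+2K)\omega\le3K\omega T$ in absolute value. Integrate over $\lambda$. ∎

**Lemma 3** (The worst level). Let $H(q)=\mathcal E(q)\sqrt{T/q}$. Then

$$
\tfrac12\min\{1,\Phi\}\le\max_{1/T\le q\le1}H(q)\le2\Phi.
$$

*Proof.* Write $\iota=\delta_b\min\{\delta_b,\delta_\mu\}$ and $\chi=\delta_e\min\{T\delta_\mu,\sqrt T\}$. For $q\ge1/T$ we have $\delta_eD_q\sqrt{T/q}\le\chi$ and

$$
\min\{q,\delta_bD_q\}^2/q\le\min\{\delta_bD_q,\ \delta_b^2D_q^2/q\}\le\iota.
$$

Hence $H(q)\le N^{-1/2}+\chi+\sqrt{T\iota/N}\le2\Phi$.

For the lower bound, $H(1/T)\ge N^{-1/2}+\min\{1,\chi\}$. It remains to find a level with $H\ge\sqrt{T\iota/N}$. If $\iota\le1/T$, the level $1/T$ works. Otherwise take $q=\iota$. Since $\sqrt\iota\ge\min\{\delta_b,\delta_\mu\}$, we have $\delta_bD_\iota\ge\iota$, so $H(\iota)\ge\sqrt{T\iota/N}$. The two lower bounds sum to at least $\min\{1,\Phi\}$. ∎

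**Proof of Theorem 2(a).** Take a union bound in (10) over at most $2|\mathcal Y||\Pi|\log_2 2T$ triples $(\pi,o,q)$. With probability at least $9/10$, the true $P$ satisfies the constraints (5), so $\hat P$ does too.

Given $(o,\pi)$, let $q$ be the smallest element of $\mathcal Q$ with $q\ge\max\{P,\hat P\}$. Then $q\le2\max\{P,\hat P,1/T\}$, and both $P$ and $\hat P$ are within $C\sqrt\ell\,\mathcal E(q)$ of $\hat P_q$. By Lemma 3, the hypothesis of Lemma 2 holds with $\omega=C\sqrt\ell\,\Phi$. A policy optimal for $\hat P$ therefore has regret at most $6K\omega T$. Regret is also always at most $T$. ∎

### B.2 Lower bounds

We work in Example 1, with $p_0=q/4$ and $D=D_q$. The first lemma lets the logger prescribe the observed sales rate at each state.

**Lemma 4** (Hidden targeting). Let $\delta\le1$ and $\Lambda=\min\{q,\delta D\}>0$. Suppose $p$ and $\theta_t(s)$ satisfy $|p-p_0|\le\Lambda/64$ and $|\theta_t(s)-p|\le\Lambda/64$. There is a random instance, on a context space that does not depend on $p$ or $\theta$, every realization of which satisfies the following.

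(i) The rules $\pi^0$ and $\pi^1$ sell with probabilities $p_0$ and $p$, and $1/4\le b_t\le3/4$.

(ii) $\|\mu(1\mid a,\cdot)-p_0\|\le\delta_\mu$ and $\|b_t(1\mid s,\cdot)-1/2\|\le\delta$ for all $a,t,s$.

(iii) Given past actions and responses, $A_t$ is a fair coin. The sale probability is then $p_0$ if $A_t=0$, and $\theta_t(S_t)$ if $A_t=1$.

(iv) If $\mathbb E\theta_t(S_t)=p$, then $e_t\equiv1/2$.

Averaged over the instance, the log is within total variation $1/200$ of one in which actions and responses follow (iii) and the contexts are independent uniform noise.

*Proof.* Put $\delta'=\Lambda/D\le\delta$, $h=\max\{\delta',D\}\le1$ and $\gamma=D/(4h)$. Choose a rational $w\in[h^2/4,h^2/2]$. Let $f$ be uniform on $L$ contexts, where $wL$ is an integer. Draw a uniformly random set $Z$ of $wL$ contexts, and put $\phi(x)=\mathbb I[x\in Z]-w$. Define

$$
\mu(1\mid0,x)=p_0,\qquad \mu(1\mid1,x)=p+\gamma\phi(x),
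$$

$$
b_t(1\mid s,x)=\frac{1+\sigma_t(s)\phi(x)}2,\qquad \sigma_t(s)=\frac{\theta_t(s)-p}{\gamma w(1-w)}.
$$

We have $\gamma\le1/4$ and $\gamma w\le Dh/8=\max\{\Lambda,D^2\}/8\le q/8$, so $\mu$ takes values in $[0,1]$. Since $\gamma w(1-w)\ge Dh/32$, we also have $|\sigma_t(s)|\le\delta'/(2h)\le1/2$. Together with $\mathbb E\phi=0$, this gives (i).

Next, $\|\phi\|^2=w(1-w)\le h^2$. Thus $\|\mu(1\mid1,\cdot)-p_0\|\le\Lambda/64+D/4\le\delta_\mu$ and $\|\sigma_t(s)\phi\|\le\delta'/2$, which gives (ii).

The context $X_t$ is independent of the past. In state $s$, we have $\mathbb P(A_t=1)=1/2$ and

$$
\mathbb P(A_t=1,Y_t=1)=\tfrac12\big(p+\sigma_t(s)\gamma w(1-w)\big)=\tfrac12\theta_t(s).
$$

This gives (iii). Claim (iv) follows from $e_t(1\mid x)=(1+\phi(x)\,\mathbb E\sigma_t(S_t))/2$.

Finally, let $L\to\infty$. The $NT$ contexts are distinct with probability tending to one. Given distinct contexts, their membership indicators in $Z$ are a sample without replacement, whose law tends to that of independent Bernoulli$(w)$ variables. So the joint law of contexts and indicators approaches, in total variation, the law under which all are independent. Actions and responses are generated from the indicators by a kernel that depends on neither $L$ nor the contexts. A large enough $L$, depending only on $NT$ and $w$, gives the last claim. ∎

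We use the standard bounds on the Bernoulli divergence

$$
\frac{(u-v)^2}{2\max\{u,v\}}\le\operatorname{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}. \tag{11}
$$

**Proof of Proposition 2.** At least one of the three terms of $\mathcal E(q)$ is at least $2560\,\varepsilon$. We treat each possibility.

*Case 1: the first term.* Take $\mathcal X=\{0,1\}$, $f(1)=p_0\pm\varepsilon$, $\mu(1\mid1,x)=x$, $\mu(1\mid0,x)=p_0$ and $b\equiv1/2$. Supply the exact nuisances, which are the same for both signs. Only $f$ differs, and $\varepsilon\le q/2560$. By (11), the divergence between the logs is at most $32NT\varepsilon^2/q\le32/2560^2$. Pinsker's inequality gives the claim.

In the remaining cases, supply $\hat\mu(1\mid a,x)=p_0$ and $\hat e=\hat b=1/2$.

*Case 2: the second term.* Apply Lemma 4 with $\delta=\delta_e$, $p=p_0\pm\varepsilon$ and $\theta\equiv p_0$. The logger ignores the state, so $e=b$ and the instances are admissible. The law in (iii) is the same for both signs, so the logs are within total variation $1/100$.

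*Case 3: the third term.* Put $\Lambda=\min\{q,\delta_bD\}$, $\lambda=\Lambda/128$ and $\alpha=\varepsilon/\lambda\le1/(20\sqrt N)$. Consider an auxiliary model with $\Theta\in\{p_0-\lambda,p_0+\lambda\}$ and

$$
\mathbb P_\pm(\Theta=p_0+\lambda)=\frac{1\pm\alpha}2,\qquad
Y_1,\dots,Y_T\mid\Theta\ \overset{\text{iid}}\sim\ \operatorname{Bernoulli}\Big(\frac{p_0+\Theta}2\Big).
$$

The number of sales is sufficient for $\Theta$. Hence $\mathbb E_\pm[\Theta\mid Y_1,\dots,Y_{t-1}]$ is a function $\theta_t^\pm(S_t)$ of the inventory. At unreachable states, set $\theta^\pm_t=p_0\pm\varepsilon$. Apply Lemma 4 with $\delta=\delta_b$, $p=p_0\pm\varepsilon$ and $\theta=\theta^\pm$. Its hypotheses hold because $p$ and $\theta^\pm$ lie in $[p_0-\lambda,p_0+\lambda]$.

By (iii), the probability of a sale given the earlier responses is $(p_0+\theta^\pm_t(S_t))/2$. This is also the predictive probability in the auxiliary model, so the two response sequences have the same law. Therefore

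$$
\mathbb E_\pm\theta_t^\pm(S_t)=\mathbb E_\pm\Theta=p_0\pm\varepsilon .
$$

By (iv), $e_t\equiv1/2=\hat e_t$, so the instances are admissible.

It remains to compare the logs, including their actions. Let

$$
\Sigma=\sum_t\mathbb E_+\big(\theta^+_t(S_t)-\theta^-_t(S_t)\big)^2.
$$

All values of $\theta^\pm$ lie in $[31p_0/32,33p_0/32]$. The chain rule, (11), and data processing in the auxiliary model give

$$
\frac{\Sigma}{16p_0}\le\operatorname{KL}\big(\mathbb P_+^{Y_{1:T}}\,\|\,\mathbb P_-^{Y_{1:T}}\big)\le\operatorname{kl}\Big(\frac{1+\alpha}2,\frac{1-\alpha}2\Big)\le5\alpha^2 .
$$

Now apply the chain rule to the law in (iii). Since $\theta^-(1-\theta^-)\ge p_0/2$,

$$
\operatorname{KL}\big(\mathbb P_+^{(A,Y)_{1:T}}\,\|\,\mathbb P_-^{(A,Y)_{1:T}}\big)
=\frac12\sum_t\mathbb E_+\operatorname{kl}\big(\theta_t^+(S_t),\theta_t^-(S_t)\big)\le\frac\Sigma{p_0}\le80\alpha^2 .
$$

This bound does not grow with $T$. Over $N$ trajectories, the divergence is at most $1/5$. States and rewards are known functions of the actions and responses. By Pinsker's inequality and Lemma 4, the full logs are within total variation $\sqrt{1/10}+1/100<1/3$. ∎

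**Proof of Theorem 1(b).** Apply Proposition 2 with $\varepsilon=\mathcal E(q)/7680$. Both targets $p_0\pm\varepsilon$ are at most $q$. No estimate has error below $\varepsilon$ for both, so the two failure probabilities sum to at least $1-1/3$. One mixture, and hence one instance in it, has failure probability at least $1/3$. ∎

**Proof of Theorem 2(b).** By Lemma 3, choose $q$ with $H(q)\ge\frac12\min\{1,\Phi\}$. Put

$$
u=\min\{1,\Phi\}/15360,\qquad \varepsilon=u\sqrt{q/T}.
$$

Then $\varepsilon\le\mathcal E(q)/7680$, so Proposition 2 applies. Choose the quotas so that $\bar y_t-1$ is a mode of $\operatorname{Bin}(t-1,p_0)$.

For a policy $\boldsymbol\pi$, let $V^{\boldsymbol\pi}(z)$ be its value when $\pi^0$ sells with probability $p_0$ and $\pi^1$ sells with probability $p_0+z$. At $z=0$, all policies have the same value $V_0$.

*Step 1: every value is nearly linear in $z$.* Relative to $z=0$, the likelihood ratio of the first $t$ periods is

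$$
L_t=\prod_{r\le t}(1+z\xi_r),\qquad \xi_r=\frac{A_r(Y_r-p_0)}{p_0(1-p_0)}.
$$

Let $|z|\le\varepsilon$. Under the law at $0$, the $z\xi_t$ are martingale differences with conditional variance at most $v=16u^2/(3T)$. Hence $\mathbb E_0(L_t-1)^2\le(1+v)^T-1\le2Tv$, and

$$
\mathbb E_0\Big(L_T-1-z\sum_t\xi_t\Big)^2=\sum_t\mathbb E_0\big[(L_{t-1}-1)^2z^2\xi_t^2\big]\le2(Tv)^2.
$$

The total reward $G$ lies in $[0,T]$. With $\dot V^{\boldsymbol\pi}=\mathbb E_0[G\sum_t\xi_t]$ denoting the derivative at zero, we obtain

$$
|V^{\boldsymbol\pi}(z)-V_0-z\dot V^{\boldsymbol\pi}|\le\sqrt2\,T^2v\le8u^2T. \tag{12}
$$

*Step 2: always using $\pi^1$ has a large derivative.* Write $V^1$ for the value of this policy. By Chebyshev's inequality, $\operatorname{Bin}(t-1,p_0)$ puts mass at least $3/4$ within $\sqrt{Tq}$ of its mean. That interval contains at most $3\sqrt{Tq}$ integers, so a mode has probability at least $1/(4\sqrt{Tq})$. Differentiating the binomial tails gives

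$$
\dot V^1=\sum_{t=1}^Tt\;\mathbb P\big(\operatorname{Bin}(t-1,p_0)=\bar y_t-1\big)\ge\frac{T^2}{8\sqrt{Tq}}.
$$

Thus $\varepsilon\dot V^1\ge uT/8$.

*Step 3: no policy is good for both signs.* The optimal value is at least $V^1(\varepsilon)$ at $z=\varepsilon$. It is at least $V_0$ at $z=-\varepsilon$, by always using $\pi^0$. By (12), the two regrets of any policy $\boldsymbol\pi$ sum to at least

$$
V^1(\varepsilon)+V_0-V^{\boldsymbol\pi}(\varepsilon)-V^{\boldsymbol\pi}(-\varepsilon)\ge\frac{uT}8-24u^2T\ge\frac{uT}{16}.
$$

So no policy has regret below $uT/32$ under both signs. The two laws of the log are within total variation $1/3$. As in the proof of Theorem 1(b), every learner has regret at least $uT/32$, with probability at least $1/3$, on some admissible instance. ∎
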